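\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\QED}{\begin{flushright}(Q. E. D.)\end{flushright}}

\title{The Hannan-Quinn Proposition for Linear Regression\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\section*{Abstract}
We study the selection of variables in a linear regression $Y=\sum_{j=1}^m\alpha_jX_j+\epsilon$
from $n$ independent examples, by a criterion $H+(k/2)d_n$ in which $H$ is the negative
Gaussian log-likelihood and $k$ counts the selected variables.
The Hannan-Quinn proposition, stated for this problem by Suzuki (2010), says that
$d_n=2c\log\log n$ is strongly consistent for $c>1$ and is not for $c<1$.
We give a short proof of both halves, assuming only second moments.
A single inequality, obtained by completing the square around the true coefficients,
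excludes both overestimation and underestimation.
The proof uses no projection matrices, no eigenvectors, and no formula or limit theorem for
least squares estimators.

\section*{Keywords}
Variable selection, Hannan-Quinn criterion, strong consistency, minimal penalty, law of the iterated logarithm.

\section{Introduction}

An information criterion weighs the fit of a model against its size. If the model has $k$ parameters and
its maximum log-likelihood on $n$ examples is $-H$, it receives the score
$$H+\frac{k}{2}d_n\ ,$$
and the lowest score wins. The choices $d_n=2$ and $d_n=\log n$ give AIC and MDL/BIC.
A criterion is strongly consistent if, with probability one, it selects the true model for all large $n$.
One would like to know how slowly $d_n$ may grow before this property is lost.

Hannan-Quinn (1979) found the threshold $2\log\log n$ for auto regression (AR).
For linear regression (LR), sufficient conditions were given by Rao-Wu (1989) and P\"otscher (1989).
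The main theorem of Suzuki (2010, Theorem 3) is that $d_n=2c\log\log n$ suffices in LR for every $c>1$,
and that paper also asserts that this rate is minimal.
Its argument diagonalizes differences of projection matrices, and handles underestimation through the strong
consistency of least squares estimators.

This paper gives a simpler proof by joining two known ideas.
The first is to compare each fitted model with the true coefficients, instead of with the fitted true model.
This is customary when a bound $O(\log\log n)$ with an unspecified constant is enough; see, for instance,
Yang-Song-Zhang (2019, Theorems 3.2--3.4).
The second is that the constant in the law of the iterated logarithm (LIL) for standardized random vectors
does not depend on the dimension (Finkelstein, 1971, Lemma 2).
Gassiat-van Handel (2013, Theorem 2.6 and Remark 2.8) showed that likelihood ratios in regular models share
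this property. Their theorem rests on empirical process theory, and assumes a correctly specified density
together with entropy and envelope conditions.

Our observation is that, because of the second idea, the first already gives the sharp constant.
Fitting all $m$ coefficients improves $2H$ over the true coefficients by at most $(2+o(1))\log\log n$,
and the penalty for one superfluous variable exceeds this whole amount.
Hence the superfluous variables never have to be separated from the true ones.

Section 2 recalls the route taken in AR and what it requires in LR.
Section 3 sets up the problem and proves two elementary propositions.
Section 4 deduces both halves of the Hannan-Quinn proposition, and Section 5 concludes.

Throughout, limits and $o(\cdot)$ terms refer to $n\to\infty$ along a sample path.
The proof quotes two theorems: the strong law of large numbers, and the classical LIL (Hartman-Wintner, 1941).
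The latter states that independent and identically distributed (i.i.d.) real variables $Z_i$ with mean zero and variance
$\sigma^2\in(0,\infty)$ satisfy
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{Z_1+\cdots+Z_n}{\sigma\sqrt{2n\log\log n}}=1
\end{equation}
with probability one. Consistency uses only the inequality ``$\leq$'' in (\ref{lil}).
For completeness, Appendix A recalls a short proof of that inequality.

\section{Auto Regression}

This section serves only for comparison. In AR, the estimated noise variances of successive orders satisfy
$\hat\sigma_k^2=(1-\hat\rho_k^2)\hat\sigma_{k-1}^2$, where $\hat\rho_k$ is the sample partial autocorrelation.
Hannan-Quinn prove an LIL for each $\hat\rho_k$ beyond the true order, so that each superfluous
parameter is paid for by its own share of the penalty.

To follow this plan in LR, one must
\begin{enumerate}
\item express the difference of two square errors through projection matrices;
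\item split it into one square for each superfluous variable, orthogonally to the true variables;
\item replace the resulting directions, which depend on the sample, by fixed ones, and bound the error; and
\item treat the models that omit a true variable by another argument.
\end{enumerate}
Suzuki (2010) takes steps 1, 2 and 4. Step 3, or a substitute for it, is also needed, because the weights in step 2
change with $n$ and (\ref{lil}) does not apply to them directly.
Our consistency proof drops steps 1--3, and obtains step 4 from the same inequality that excludes overestimation.

\section{Linear Regression}

Let $X=[X_1,\cdots,X_m]^T$ have finite second moments, and suppose that $b^TX$ vanishes almost surely only for $b=0$.
Let
$$Y=\alpha^TX+\epsilon\ ,\qquad \pi_*:=\{j:\alpha_j\neq0\}\ ,$$
where $\epsilon$ has mean zero and variance $\sigma^2\in(0,\infty)$ and is independent of every $b^TX$.
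Normality is not assumed. The examples $z^n=\{(x_i,y_i)\}_{i=1}^n$ are the first $n$ terms of an i.i.d.\ sequence of
copies of $(X,Y)$, and $\epsilon_i:=y_i-\alpha^Tx_i$.
For $\pi\subseteq\{1,\cdots,m\}$, let $V(\pi)$ be the space of vectors in ${\mathbb R}^m$ whose coordinates outside $\pi$ are zero, and put
\begin{equation}\label{crit}
S(\pi):=\min_{\beta\in V(\pi)}\sum_{i=1}^n(y_i-\beta^Tx_i)^2\ ,\qquad
L(z^n,\pi):=\frac n2\log S(\pi)+\frac{|\pi|}{2}d_n\ .
\end{equation}

This is the setting of Suzuki (2010), with two clarifications.
First, the second moments of $X$ are used there without being listed, in the proof of Theorem 2.
Appendix B shows that the result is false if this assumption is simply deleted.
Second, Section 3.2 of that paper prints $n\log S(\pi)$, whereas the negative log-likelihood of its abstract and introduction is
$\frac n2\log S(\pi)$, up to a term free of $\pi$. We settle the printed version too, at the end of Section 4.

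\subsection{Completing the square}

We give ${\mathbb R}^m$ the inner product $\langle a,b\rangle:=E[(a^TX)(b^TX)]$.
Norms, unit vectors and orthogonality always refer to it. Define the numbers $s_n,\lambda_n$ and the vector $g_n$ by
$$s_n:=\frac1n\sum_{i=1}^n\epsilon_i^2\ ,\qquad
\lambda_n:=\min_{\|b\|=1}\frac1n\sum_{i=1}^n(b^Tx_i)^2\ ,\qquad
\langle g_n,b\rangle=\frac1n\sum_{i=1}^n\epsilon_i\,b^Tx_i\quad(b\in{\mathbb R}^m)\ .$$
The mean square error of the coefficients $\alpha+b$ is
\begin{equation}\label{expand}
Q_n(b):=\frac1n\sum_{i=1}^n(\epsilon_i-b^Tx_i)^2=s_n-2\langle g_n,b\rangle+\frac1n\sum_{i=1}^n(b^Tx_i)^2\ ,
\end{equation}
so that $S(\pi)/n=\min\{Q_n(b):\alpha+b\in V(\pi)\}$.

\begin{prop}
With probability one, $s_n\to\sigma^2$, $\lambda_n\to1$, and for all large $n$,
\begin{equation}\label{square}
Q_n(b)\geq s_n-\frac{\|g_n\|^2}{\lambda_n}+\lambda_n\Big\|b-\frac{g_n}{\lambda_n}\Big\|^2
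\qquad\text{for every } b\in{\mathbb R}^m\ .
\end{equation}
\end{prop}
Proof: The strong law gives $s_n\to\sigma^2$ and $\frac1n\sum_ix_ix_i^T\to E[XX^T]$.
The second limit makes $\frac1n\sum_i(b^Tx_i)^2\to1$ uniformly on the unit sphere, so $\lambda_n\to1$.
Bound the last term of (\ref{expand}) below by $\lambda_n\|b\|^2$ and complete the square.
\QED

\subsection{The size of the linear term}

Put $r_n:=\sigma\sqrt{2n^{-1}\log\log n}$. For a fixed unit vector $u$, the variables $\epsilon_i\,u^Tx_i$ are i.i.d.\
with mean zero and variance $\sigma^2$. Thus (\ref{lil}) says that, with probability one,
\begin{equation}\label{dir}
\limsup_{n\to\infty}\ \langle g_n,u\rangle/r_n=1\ .
\end{equation}
The next statement is the easy part of Finkelstein's lemma, with the usual covering proof.

\begin{prop}
With probability one, $\limsup_{n\to\infty}\|g_n\|/r_n\leq1$. In particular, $g_n\to0$.
\end{prop}
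Proof: Fix $0<\theta<1$. The open sets $\{v:\langle v,u\rangle>\theta\}$, $\|u\|=1$, cover the compact unit sphere.
Hence some finite set $F$ of unit vectors satisfies $\theta\|g\|\leq\max_{u\in F}\langle g,u\rangle$ for all $g\in{\mathbb R}^m$.
By (\ref{dir}), $\limsup\|g_n\|/r_n\leq1/\theta$ with probability one. Let $\theta\to1$ along a sequence.
\QED

\section{Proof of the Hannan-Quinn Proposition}

\begin{theorem}
Suppose $d_n/n\to0$ and $\liminf d_n/\log\log n>2$, as is the case for $d_n=2c\log\log n$ with $c>1$.
Then with probability one, for all large $n$,
$$L(z^n,\pi)>L(z^n,\pi_*)\qquad\text{for every }\pi\neq\pi_*\ .$$
\end{theorem}
Proof: Fix a sample path on which Propositions 1 and 2 hold.
Dropping the last term of (\ref{square}) gives, for every $\pi$,
\begin{equation}\label{all}
\frac{S(\pi)}{ns_n}\geq1-\frac{\|g_n\|^2}{\lambda_ns_n}\geq1-(2+o(1))\frac{\log\log n}{n}\ .
\end{equation}
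In particular, $S(\pi)>0$ for large $n$. Since $S(\pi_*)\leq nQ_n(0)=ns_n$,
\begin{equation}\label{diff}
2\{L(z^n,\pi)-L(z^n,\pi_*)\}\geq n\log\frac{S(\pi)}{ns_n}+(|\pi|-|\pi_*|)d_n\ .
\end{equation}

If $\pi\supsetneq\pi_*$, then by (\ref{all}) the right side of (\ref{diff}) is at least $d_n-(2+o(1))\log\log n$.

If $\pi\not\supseteq\pi_*$, then $\alpha$ lies at a distance $\delta>0$ from $V(\pi)$, so $\|b\|\geq\delta$ whenever $\alpha+b\in V(\pi)$.
Since $g_n\to0$, (\ref{square}) gives $S(\pi)/n\geq\sigma^2+\delta^2-o(1)$, and the right side of (\ref{diff}) is at least
$n\log(1+\delta^2/\sigma^2)-o(n)$.

Both bounds are positive for large $n$, and there are finitely many $\pi$.
\QED

The same two propositions show that the rate is minimal whenever overestimation is possible, that is, whenever $\pi_*\neq\{1,\cdots,m\}$.

\begin{theorem}
Suppose $\limsup d_n/\log\log n<2$, and let $\pi=\pi_*\cup\{j\}$ with $j\notin\pi_*$.
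Then with probability one, $L(z^n,\pi)<L(z^n,\pi_*)$ for infinitely many $n$.
\end{theorem}
Proof: Since $\alpha\in V(\pi_*)\subset V(\pi)$, the minima of $Q_n$ on these two spaces are $S(\pi_*)/n$ and $S(\pi)/n$.
Take a unit vector $u\in V(\pi)$ orthogonal to $V(\pi_*)$.
By (\ref{dir}), almost every path has a subsequence along which $\langle g_n,u\rangle/r_n\to1$. We restrict $n$ to it.
By Proposition 2,
$$\|g_n-r_nu\|^2=\|g_n\|^2-2r_n\langle g_n,u\rangle+r_n^2=o(r_n^2)\ .$$
For $b\in V(\pi_*)$ we have $\langle g_n,b\rangle=\langle g_n-r_nu,b\rangle$, so (\ref{square}) holds for such $b$ with
$g_n-r_nu$ in place of $g_n$. This gives the first of the following bounds, and (\ref{expand}) gives the second:
$$S(\pi_*)/n\geq s_n-o(r_n^2)\ ,\qquad S(\pi)/n\leq Q_n(r_nu)=s_n-(1+o(1))r_n^2\ .$$
Since $nr_n^2/s_n=(2+o(1))\log\log n$, we conclude that
$$2\{L(z^n,\pi)-L(z^n,\pi_*)\}=n\log\frac{S(\pi)}{S(\pi_*)}+d_n\leq d_n-(2+o(1))\log\log n\ ,$$
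which is negative for all large $n$ in the subsequence.
\QED

The criterion $n\log S(\pi)+\frac{|\pi|}{2}d_n$ printed in Suzuki (2010) is twice the criterion (\ref{crit}) with $d_n/2$ in place of $d_n$.
By Theorems 1 and 2, its threshold is $4\log\log n$.
The threshold $2\log\log n$ therefore requires the normalization (\ref{crit}).
In that paper the extra factor is offset by quoting (\ref{lil}) without the $2$.

\section{Conclusion}

Both halves of the Hannan-Quinn proposition for LR follow from the expansion (\ref{expand}) and the classical LIL
in fixed directions. The proof also shows where the threshold comes from: it is $nr_n^2/\sigma^2=2\log\log n$,
the squared standardized fluctuation of one real sum, whatever the number of variables.

We make no claim about the boundary $d_n=2\log\log n$, which the original theorem also leaves out.
Deciding it calls for finer information than (\ref{lil}) provides.

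\appendix
\section{The Upper Half of the Classical LIL}

The following argument is not new. It combines an inequality of Delyon (2009) with a device going back to
Darling-Robbins (1967); compare Howard et al.\ (2021, Corollary 1).
With it, Theorem 1 rests only on the strong law and the almost sure boundedness of nonnegative supermartingales.

Take $\sigma=1$ in (\ref{lil}). Put $T_n:=\sum_{i\leq n}Z_i$ and $W_n:=\frac13\sum_{i\leq n}(Z_i^2+2)$, so that $W_n/n\to1$ almost surely.
The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$, so it is nonnegative. Hence
$$E\exp(tZ_i-t^2Z_i^2/6)\leq1+t^2/3\leq e^{t^2/3}\ ,$$
and $\exp(tT_n-t^2W_n/2)$ is a supermartingale for each $t$.
Fix $a>1$ and put $t_k:=a^{-k}$. The nonnegative supermartingale $\sum_{k\geq1}k^{-a}\exp(t_kT_n-t_k^2W_n/2)$
is almost surely bounded, say by $e^C$ with $C$ random. Thus
$$T_n\leq\frac{t_kW_n}{2}+\frac{a\log k+C}{t_k}\qquad\text{for all }n,k\ .$$
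For large $n$, choose $k$ with $r_n/a<t_k\leq r_n$. Then $k=O(\log n)$, so $\log k\leq nr_n^2/2+O(1)$ and
$T_n/(nr_n)\leq(1+a^2)/2+o(1)$. Let $a\to1$ along a sequence.

\section{A Condition on the Regressors Is Needed}

Let $m=1$, $\alpha=0$ and $x_i=e^{1/U_i}$, with $U_i$ uniform on $(0,1)$.
Let $\epsilon$ be symmetric and independent of $X$, with $P(\epsilon^2>t)=t^{-2}$ for $t\geq1$.
Every assumption of Section 3 holds except $E[X^2]<\infty$.

For i.i.d.\ continuous variables, the record events $\{x_n>\max_{i<n}x_i\}$ are independent with probabilities $1/n$ (R\'enyi, 1962).
So the events $\{x_n>\max_{i<n}x_i,\ \epsilon_n^2>\sqrt{\log n}\}$, $n\geq3$, are independent with probabilities $1/(n\log n)$, whose sum diverges.
On the other hand,
$$P\Big(1<\frac{x_n}{\max_{i<n}x_i}<n\Big)\leq E\big[\min_{i<n}U_i^2\big]\log n=\frac{2\log n}{n(n+1)}$$
is summable. By the two Borel-Cantelli lemmas, almost surely there are infinitely many $n$ with
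$x_n\geq n\max_{i<n}x_i$ and $\epsilon_n^2>\sqrt{\log n}$. For large such $n$,
$$S(\emptyset)-S(\{1\})=\frac{(\sum_{i\leq n}x_i\epsilon_i)^2}{\sum_{i\leq n}x_i^2}
\geq\frac12\Big(|\epsilon_n|-\frac1n\sum_{i<n}|\epsilon_i|\Big)^2\geq\frac13\sqrt{\log n}\ .$$
Since $S(\emptyset)/n\to2$, it follows that $n\log\{S(\emptyset)/S(\{1\})\}\geq\frac17\sqrt{\log n}$ infinitely often.
Hence no $d_n=O(\log\log n)$ is strongly consistent in this example.

\end{document}
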